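\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Representation Theorem for Matrix Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Draper showed that Matrix Product States (MPS) followed by a sigmoidal activation are dense in $C([0,1]^n)$ when the width $N$, the bond dimension $\chi$ and the kernel dimension $d$ are all unrestricted. We determine how the approximation error depends on these three quantities. For $n\ge3$, and for $\chi$ and $d$ above fixed constants, the worst-case uniform error on the H\"older ball of any order $r>0$ has the order
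\[
(\chi^2N\log N)^{-r/(n-1)}+(d\chi^2N\log N)^{-r/n}+(d^{\,n}N\log N)^{-r/n}.
\]
The upper bound holds for every continuous sigmoidal activation that has a non-zero derivative at one point. The matching lower bound holds for piecewise polynomial activations with arbitrary weights and kernels, and for the logistic activation under exponential size restrictions. With $W$ tensor entries the error can be made $O((W\log W)^{-r/n})$, which improves on the classical rate $W^{-r/n}$ of tensor trains and of one-hidden-layer neural networks. We also find the exact threshold for universality: for every continuous sigmoidal activation and every $n\ge2$, MPS of unlimited width are dense if and only if $d\ge2$ and $\chi^2\ge n-1$.
\end{abstract}

\section{Introduction}

\subsection{Background}

A Matrix Product State writes a tensor of high order as a product of small matrices, one for each site. The format comes from quantum many-body physics. It becomes a model for functions of $n$ real variables once each variable is sent through a vector of features, called a kernel \cite{NTO,SS}. Guo and Draper \cite{GD} attach an extra index to one tensor, apply a sigmoidal function, and sum over that index. Their main theorem says that these activated MPS are dense in $C([0,1]^n)$. The proof adapts the duality argument of Cybenko \cite{Cy}. It adds models by taking direct sums, which enlarges the width, the bond dimension and the kernel dimension together, and it gives no error estimate.

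Error estimates are known for two neighbouring models. The first is the tensor network without activation. With $W$ parameters it approximates functions of Sobolev smoothness $r$ at the rate $W^{-r/n}$; see Schneider and Uschmajew \cite{SU} and Bachmayr, Nouy and Schneider \cite[Theorem 3.3]{BNS}. Griebel and Harbrecht \cite{GH} give bounds in terms of the ranks, Ali and Nouy \cite{AN} treat Besov classes by tensorization, and Meiburg et al.\ \cite{Me} prove approximation theorems for MPS models of smooth densities with growing bond and kernel dimensions.

The second is the neural network. Mhaskar \cite{Mh} obtained the rate $N^{-r/n}$ for one hidden layer of $N$ logistic units, and Maiorov and Meir \cite{MM} proved a lower bound of order $(N\log N)^{-r/n}$. Upper bounds that gain such a logarithm were found for ReLU networks with several hidden layers, by Yarotsky \cite{Ya} for Lipschitz functions of one variable, by Shen, Yang and Zhang \cite{SYZ} for $r\le1$, and recently by Nagler \cite{Na} for all $r$. For the activated MPS, which has a single layer of activations, we know of no earlier sharp rate and no earlier determination of the smallest universal bond dimension.

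\subsection{Our Contributions}

We sharpen the density theorem of \cite{GD} in two ways. Theorem \ref{thm:main} gives the order of the error on H\"older balls, jointly in the three size parameters and with no logarithmic gap. The width and the squared bond dimension enter through their product, and the width $N$ counts as $N\log N$. For $n\ge3$ the kernels and all tensors but one can be fixed before the target is known, while the lower bound allows all of them to depend on the target. Theorem \ref{thm:threshold} says exactly which bond and kernel dimensions are universal. The smallest universal bond dimension is $\lceil\sqrt{n-1}\,\rceil$, and for smooth activations our upper bound already holds from bond dimension $10\sqrt n$ on.

Several ingredients come from earlier work. Coding a smooth function by the increments of its rounded Taylor polynomials goes back to Kolmogorov and Tikhomirov \cite{KT}; related codes are used in \cite{Ya,SYZ,Na}. Lemma \ref{lem:rect} is a version, with exact counts, of the dyadic rectangle construction of Pach and Tardos \cite{PT}. That construction and the passage from boxes to half-spaces by exponential coordinates also underlie the VC-dimension bound of Csik\'os, Mustafa and Kupavskii \cite{CMK}. Finite differences of the activation are used as in \cite{Mh}, and the lower bound counts sign patterns as in \cite{BMM,MM,Ya}. The Borsuk--Ulam theorem was used to bound a latent dimension by Wagstaff et al.\ \cite{Wag}. The main new step is a construction in which a single layer of activations, acting on shared tensors, reads out the whole code at a density of order $\log N$ bits per tensor entry.

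\subsection{Set-up of the MPS Model}

Throughout, $I=[0,1]$, $n\ge2$, $[q]=\{0,\dots,q-1\}$, logarithms are to base $2$, and $\|\cdot\|$ is the supremum norm on $I^n$. A function $\sigma:\R\to\R$ is \emph{sigmoidal} if it is continuous, tends to $0$ at $-\infty$, and tends to a finite non-zero limit at $+\infty$.

An activated MPS of width $N$, bond dimension $\chi$ and kernel dimension $d$ is a function
\begin{align}
\Psi(x)&=\sum_{l=1}^N c_l\,\sigma\big(\tr[B_l(x_1)A_2(x_2)\cdots A_n(x_n)]\big),\label{eq:model}\\
B_l(t)&=\sum_{s=1}^d B^{ls}\phi_1^s(t),\qquad A_j(t)=\sum_{s=1}^d A_j^s\phi_j^s(t).\notag
\end{align}
Here $c_l\in\R$, the $B^{ls}$ and $A_j^s$ are real $\chi\times\chi$ matrices, and the kernels $\phi_j:I\to\R^d$ are continuous. This is the model of \cite{GD}. We have used the cyclicity of the trace to number the sites so that the index $l$ sits at site $1$, and we display the factors $c_l$, which \cite{GD} absorb into a rescalable activation. We call $A_2,\dots,A_n$ the \emph{shared tensors}, each summand a \emph{unit}, and the argument of $\sigma$ a \emph{pre-activation}.

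Let $\M(N,\chi,d)$ be the set of all functions \eqref{eq:model}, over all coefficients, tensors and kernels. Padding with zeros shows that this set increases with each argument.

For $r>0$ put $k=\lceil r\rceil-1$. The H\"older ball $\F^r$ consists of the $f\in C^k(I^n)$ with $\|\partial^\alpha f\|\le1$ for $|\alpha|\le k$ and $|\partial^\alpha f(x)-\partial^\alpha f(x')|\le|x-x'|_\infty^{r-k}$ for $|\alpha|=k$. We study
\[
E_r(N,\chi,d)=\sup_{f\in\F^r}\ \inf_{\Psi\in\M(N,\chi,d)}\|f-\Psi\|.
\]
The letters $c,C$ denote positive constants that depend only on $n,r,\sigma$ and may change from line to line.

\section{Representation of Feature Spaces and Boolean Functions}

This section contains the algebraic and combinatorial part of the argument. In Section \ref{sec:basic} we describe spaces of pre-activations that one set of shared tensors can supply. In Sections \ref{sec:rect} and \ref{sec:gates} we write an arbitrary truth table as a short sum of simple indicator functions.

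\subsection{Basic Feature Spaces}\label{sec:basic}

\begin{lemma}\label{lem:space}
For $1\le j\le n$ let $H_j\subset C(I)$ be a linear space of dimension $d_j\le d$ that contains the constants, viewed as a space of functions of $x_j$. In each of the following cases there are kernels and shared tensors for which every element of $H$ is a pre-activation:
\begin{itemize}
\item[(a)] $H=H_1\otimes\cdots\otimes H_n$ and $\chi^2\ge\prod_{j=2}^n(4d_j)$;
\item[(b)] $H=H_1\otimes(H_2+\cdots+H_n)$ and $\chi\ge2\lceil\sqrt{d_2+\cdots+d_n}\,\rceil$.
\end{itemize}
\end{lemma}

\begin{proof}
Let the components of $\phi_j$ span $H_j$. Then $B_l$ can be any matrix with entries in $H_1$, and $A_j$ any matrix with entries in $H_j$. The pre-activations therefore form the tensor product of $H_1$ with the span of the entries of $M=A_2\cdots A_n$.

(a) Take a square matrix $X_j$ of size $\lceil\sqrt{d_j}\,\rceil\le2\sqrt{d_j}$ whose entries span $H_j$. Let $A_j$ be the Kronecker product that has $X_j$ in position $j$ and identity matrices in the other positions. Then $M=X_2\otimes\cdots\otimes X_n$ has size at most $\chi$, and its entries span $H_2\otimes\cdots\otimes H_n$.

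(b) Take square matrices $X_2,\dots,X_n$ of size $\lceil\sqrt{d_2+\cdots+d_n}\,\rceil$, supported on disjoint sets of positions, such that the entries of $X_j$ span $H_j$. Put
$A_j=\left(\begin{smallmatrix}\mathrm{Id}&X_j\\0&\mathrm{Id}\end{smallmatrix}\right)$.
The upper right block of $M$ is $X_2+\cdots+X_n$, and its entries span $H_2+\cdots+H_n$.
\end{proof}

\subsection{Dyadic Rectangles and Arbitrary Boolean Functions}\label{sec:rect}

The next lemma stores $h2^{h-1}$ bits in $2^h$ points of the plane. It is the source of the factor $\log N$.

\begin{lemma}\label{lem:rect}
Let $h\ge1$ and $U=h2^{h-1}$. There are rectangles
\[
R_u=[p^-(u),p^+(u)]\times[z^-(u),z^+(u)],\qquad u\in[U],
\]
with integer endpoints and the following property. For every $\beta:[U]\to\{0,1\}$ there is a set of $2^h$ points of $\Z^2$ that has exactly $\beta(u)$ points in $R_u$, for every $u$.
\end{lemma}

\begin{proof}
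Identify $[U]$ with the set of triples $u=(i,\xi,\eta)$, where $1\le i\le h$, $\xi\in\{0,1\}^{i-1}$ and $\eta\in\{0,1\}^{h-i}$. Let $R_u$ consist of the pairs $(p,z)$ of binary words of length $h$ such that $p$ begins with $\xi1$ and $z$ ends with $0\eta$. Read $p$ as an integer with the most significant bit first, and $z$ as an integer with the most significant bit last. Then $R_u$ is the set of integer points of a rectangle.

Given $\beta$, let $\pi_i$ be the permutation of $\{0,1\}^h$ that exchanges $\xi0\eta$ and $\xi1\eta$ when $\beta(i,\xi,\eta)=1$, and fixes both otherwise. Put $\pi=\pi_h\circ\cdots\circ\pi_1$, and take the $2^h$ points $(\pi(z),z)$.

Only step $i$ can change bit $i$. Hence, if $p=\pi(z)$, the word before step $i$ is $p_1\cdots p_{i-1}z_i\cdots z_h$ and the word after it is $p_1\cdots p_iz_{i+1}\cdots z_h$. So $(p,z)\in R_{(i,\xi,\eta)}$ if and only if the word before step $i$ is $\xi0\eta$ and the word after it is $\xi1\eta$. Exactly one $z$ satisfies the first condition, because the earlier steps are permutations. This $z$ satisfies the second condition if and only if $\beta(i,\xi,\eta)=1$.
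\end{proof}

\subsection{Gates on a Grid}\label{sec:gates}

Fix integers $q_1,\dots,q_n\ge1$, $b_1,\dots,b_{n-1}\ge3$ and $h\ge2$. Put
\[
U=h2^{h-1},\qquad b_n=hU,\qquad b=b_1\cdots b_n,\qquad m_j=q_jb_j .
\]
We write each node $\nu$ of the grid $\prod_j[m_j]$ in digits:
\[
\nu_j=a_jb_j+v_j\quad(a_j\in[q_j],\ v_j\in[b_j]),\qquad v_n=uh+w\quad(u\in[U],\ w\in[h]).
\]
With $a=(a_1,\dots,a_n)$ and $v'=(v_1,\dots,v_{n-1})$, we also write $\nu=(a,v',u,w)$. The digits are always regarded as functions of $\nu$. Let $\mathcal K$ be the following list of $2n+5$ integer-valued functions of $\nu$:
\[
\pm v_1,\ \dots,\ \pm v_n,\quad -w,\quad p^-(u),\ -p^+(u),\ z^-(u),\ -z^+(u).
\]
Each depends on a single coordinate $\nu_j$. Two belong to each site $j<n$, and seven belong to site $n$. A \emph{gate} is a set
\begin{equation}\label{eq:gate}
G=\{\nu:\ \kappa(\nu)\le t_\kappa(a)\ \text{ for all }\kappa\in\mathcal K\},
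\end{equation}
where the integer thresholds $t_\kappa(a)$ may depend on $a$ in any way. An inequality can be omitted by making its threshold large.

\begin{lemma}\label{lem:gates}
\begin{itemize}
\item[(a)] The $b/h$ sets on which $(v',u)$ takes a prescribed value are gates.
\item[(b)] For every Boolean function $\beta(a,v',u)$ and every $w_0\in[h]$, the function $\nu\mapsto\beta(a,v',u)\one[w\ge w_0]$ is a sum of $2b/h^2$ indicator functions of gates.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Prescribing $v'$ and $u$ restricts each $v_j$ to an interval.

(b) Fix a value $v'_0$ of $v'$. For each $a$ apply Lemma \ref{lem:rect} to $\beta(a,v'_0,\cdot)$, and number the resulting points $(p_i(a),z_i(a))$, $i\in[2^h]$. The set
\[
\{\nu:\ v'=v'_0,\ \ w\ge w_0,\ \ p^-(u)\le p_i(a)\le p^+(u),\ \ z^-(u)\le z_i(a)\le z^+(u)\}
\]
is a gate. The sum of its indicator over $i$ and $v'_0$ is the required function, and the number of terms is $2^hb_1\cdots b_{n-1}=2b/h^2$.
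\end{proof}

\section{Optimal Approximation of Continuous Functions}

\subsection{Main Results and Outline of the Proofs}

For $N\ge2$ put $L=N\log N$ and
\begin{equation}\label{eq:m}
m=\min\Big\{(L\chi^2)^{1/(n-1)},\ (Ld\chi^2)^{1/n},\ L^{1/n}d\Big\}.
\end{equation}
The case of two variables needs a small correction, so we set
\[
m_*=\begin{cases}
m&\text{if }n\ge3,\\
\min\big\{L\chi^2,\ (Ld\chi^2)^{1/2}+d\log N,\ L^{1/2}d\big\}&\text{if }n=2.
\end{cases}
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Let $n\ge2$ and $r>0$, and let $\sigma$ be sigmoidal.
\begin{itemize}
\item[(i)] Suppose that $\sigma$ has a non-zero derivative at some point. There are $\chi_0,d_0$, depending only on $n$ and $r$, such that
\[
E_r(N,\chi,d)\le Cm_*^{-r}\qquad\text{for all }N\ge2,\ \chi\ge\chi_0,\ d\ge d_0 .
\]
For $n\ge3$ the kernels and the shared tensors can be chosen independently of the target. If $\sigma\in C^\infty(\R)$, one may take $\chi_0=10\sqrt n$ and $d_0=33$ for every $r$, and one may require $|c_l|\le Cm_*^{C}$.
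\item[(ii)] Suppose that $\sigma$ is piecewise polynomial with finitely many pieces. Then $E_r(N,\chi,d)\ge cm_*^{-r}$ for all $N\ge2$ and $\chi,d\ge1$. Consequently
\[
cm_*^{-r}\le E_r(N,\chi,d)\le Cm_*^{-r}\qquad\text{for all }N\ge2,\ \chi\ge\chi_0,\ d\ge d_0 .
\]
\item[(iii)] Let $\sigma(t)=1/(1+e^{-t})$, and define $E_r^A$ in the same way as $E_r$ but with the restriction $|c_l|\le2^{N^A}$. There is $A_0=A_0(n,r)$ such that, for each $A\ge A_0$,
\[
cm_*^{-r}\le E_r^A(N,\chi,d)\le Cm_*^{-r}
\]
whenever $N\ge2$, $\chi\ge10\sqrt n$, $d\ge33$ and $m_*\le2^N$. Here $c$ also depends on $A$. The tensors and the kernels are unrestricted.
\end{itemize}
\end{theorem}

Part (i) covers every locally Lipschitz sigmoidal function. Part (ii) covers, for example, the ramp $\min\{1,\max\{0,t\}\}$. The second theorem needs no regularity beyond continuity.

\begin{theorem}\label{thm:threshold}
Let $n\ge2$ and let $\sigma$ be sigmoidal. The set $\bigcup_N\M(N,\chi,d)$ is dense in $C(I^n)$ if and only if $d\ge2$ and $\chi^2\ge n-1$. When these conditions hold, the kernel $\phi_j(t)=(1,t)$ and one fixed choice of shared tensors suffice.
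\end{theorem}

For the upper bound we replace $f$ by local polynomials on a grid with about $m^n$ nodes. The polynomials at adjacent nodes differ by one of boundedly many increments, so the increments are described by Boolean functions, to which Lemma \ref{lem:gates} applies (Section \ref{sec:code}). Each gate then costs a bounded number of units (Section \ref{sec:units}). For the lower bound we count sign patterns in three different parametrizations of the model (Section \ref{sec:signs}). Theorem \ref{thm:main} is proved in Section \ref{sec:proof} and Theorem \ref{thm:threshold} in Section \ref{sec:wide}.

\subsection{Decomposition of H\"older Functions}\label{sec:code}

We keep the grid of Section \ref{sec:gates}. Place the node $\nu$ at $x^\nu=(\nu_j/(m_j-1))_j\in I^n$, and put
\[
y^\nu(x)=\big((m_j-1)x_j-\nu_j\big)_j,\qquad \theta(t)=\max\{0,1-|t|\},\qquad \theta_\nu(x)=\prod_j\theta(y_j^\nu(x)).
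\]
The $\theta_\nu$ form a partition of unity on $I^n$. An \emph{elementary term} is a function
\begin{equation}\label{eq:term}
x\longmapsto\sum_{\nu\in G,\ \nu\equiv\gamma\ (\mathrm{mod}\ 3)}\zeta(a)\,w^i\,\theta_\nu(x)\,y^\nu(x)^\alpha ,
\end{equation}
where $G$ is a gate, $\gamma\in\{0,1,2\}^n$, $i+|\alpha|\le k$, and $\zeta$ is a real function with $|\zeta|\le C_0h^k$. The constant $C_0=C_0(n,r)\ge1$ is fixed in the next proof.

\begin{lemma}\label{lem:code}
Let $\mu=\min_j(m_j-1)$. For every $f\in\F^r$ there is a sum $g$ of at most $Cb/h$ elementary terms with $\|f-g\|\le C\mu^{-r}$.
\end{lemma}

\begin{proof}
Write the Taylor polynomial of $f$ of degree $k$ at $x^\nu$ in the variable $y=y^\nu$. Its coefficients have modulus at most $1$. Round each of them to a nearest multiple of $\mu^{-r}$, and call the result $P_\nu(y)$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|f(x)-P_\nu(y^\nu(x))|\le C\mu^{-r}\qquad\text{if }x\in I^n\text{ and }|y^\nu(x)|_\infty\le2 .
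\end{equation}
Hence $g=\sum_\nu\theta_\nu P_\nu(y^\nu)$ satisfies $\|f-g\|\le C\mu^{-r}$.

Let $\mathbf e$ be the $n$th coordinate vector. For a node with $w\ge1$ define
\[
Q_\nu(y)=\mu^r\big(P_\nu(y)-P_{\nu-\mathbf e}(y+\mathbf e)\big).
\]
This polynomial has degree at most $k$ and integer coefficients. Since $y^{\nu-\mathbf e}=y^\nu+\mathbf e$, the estimate \eqref{eq:taylor} gives $|Q_\nu|\le C$ on the set $y^\nu(I^n)\cap[-1,1]^n$. That set contains a unit coordinate cube with a vertex at the origin. By equivalence of norms, the coefficients of $Q_\nu$ are bounded by a constant. So $Q_\nu$ belongs to a finite set $\mathcal Q$ that depends only on $n$ and $r$.

Telescoping in $w$ gives, for $\nu=(a,v',u,w)$,
\begin{align*}
P_\nu(y)={}&P_{(a,v',u,0)}(y+w\mathbf e)\\
&+\sum_{w_0=1}^{h-1}\sum_{Q\in\mathcal Q}\one[Q_{(a,v',u,w_0)}=Q]\;\one[w\ge w_0]\;\mu^{-r}Q\big(y+(w-w_0)\mathbf e\big).
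\end{align*}
Split the first term over the gates of Lemma \ref{lem:gates}(a), and apply Lemma \ref{lem:gates}(b) to each product of indicators in the second. This writes $P_\nu(y)$ as a sum of at most
\[
b/h+(h-1)|\mathcal Q|\cdot2b/h^2\le Cb/h
\]
terms. Each is the indicator of a gate times a polynomial in $(w,y)$ of degree at most $k$. The coefficients of that polynomial depend on $\nu$ only through $a$, and they are bounded by $C_0h^k$ for a suitable $C_0$. Expand these polynomials into monomials, insert them into $g$, and split the nodes into their $3^n$ residue classes.
\end{proof}

\subsection{Realization of the Gates by Sigmoidal Units}\label{sec:units}

Put $D=3\big(8+(k+1)^2\big)$.

\begin{lemma}\label{lem:units}
Let $\sigma$ be sigmoidal, and assume one of the following:
\begin{itemize}
\item[(a)] $\sigma$ has a non-zero derivative at some point, $d\ge D\max_jq_j$, and $\chi^2\ge\prod_{j=2}^n(4Dq_j)$;
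\item[(b)] $\sigma\in C^\infty(\R)$, $q_2=\cdots=q_n=1$, $d\ge33q_1$, and $\chi\ge10\sqrt n$.
\end{itemize}
For every $\eta\in(0,1)$ there are kernels and shared tensors with which every elementary term can be approximated within $\eta$ by at most $2^{n+k+1}$ units. If $\sigma\in C^\infty(\R)$, the coefficients of these units can be taken of modulus at most $C(h/\eta)^C$.
\end{lemma}

\begin{proof}
\emph{Lifting to the interval.} Fix a site $j$ and a residue $\gamma_j$. The closed intervals
\[
S_{j,\nu_j}=\{t\in I:\ |(m_j-1)t-\nu_j|\le1\},\qquad \nu_j\in[m_j],\quad \nu_j\equiv\gamma_j\pmod 3,
\]
are disjoint, and there is at least one of them because $m_j\ge3$. Let $F(\nu_j,y)$ be continuous in $y\in[-1,1]$. Its \emph{lift} is the continuous function on $I$ that equals $F(\nu_j,(m_j-1)t-\nu_j)$ on each of these intervals, is affine on the gaps between them, and is constant on any gap at an end of $I$. Lifting is linear and sends $1$ to $1$. If $F$ has the factor $\theta(y)$, its lift vanishes on all gaps. We write $S_\nu=\prod_jS_{j,\nu_j}$.

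\emph{The feature spaces.} Let $K>1$ be a number to be chosen below. Let $\Gamma_j$ consist of the function $1$ and the functions $K^{2\kappa}$ for those $\kappa\in\mathcal K$ that belong to site $j$. Thus $|\Gamma_j|\le3$ for $j<n$ and $|\Gamma_n|\le8$. Let $H_j$ be the span of the lifts, for all three residues, of the functions
\[
\one[a_j=\bar a]\,F\qquad(\bar a\in[q_j],\ F\in\Gamma_j)
\]
and of the following further functions.

In case (a) we add $\one[a_j=\bar a]\,w^i\theta(y)y^s$ for $\bar a\in[q_j]$ and $0\le i,s\le k$, with $i=0$ unless $j=n$. Then $\dim H_j\le Dq_j$, and Lemma \ref{lem:space}(a) applies.

In case (b) we add only $\theta(y)$ and $y$, and also $w$ if $j=n$. Then $\dim H_1\le9q_1+6$, $\dim H_j\le15$ for $1<j<n$, and $\dim H_n\le33$. Since $2\lceil\sqrt{15n+3}\,\rceil\le10\sqrt n$, Lemma \ref{lem:space}(b) applies.

In both cases let $H$ be the resulting space of pre-activations. It contains the constants.

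\emph{The penalty.} Consider an elementary term \eqref{eq:term} with gate \eqref{eq:gate}. The function
\[
\nu\longmapsto\sum_{\kappa\in\mathcal K}K^{2(\kappa(\nu)-t_\kappa(a))-1}
=\sum_{\kappa\in\mathcal K}\sum_{\bar a}K^{-2t_\kappa(\bar a)-1}\,K^{2\kappa(\nu)}\prod_{j}\one[a_j=\bar a_j]
\]
is a linear combination of products of one-site functions from our lists. Replace each factor by its lift for the residue $\gamma_j$, and call the result $Z$. Then $Z\in H$. In case (b) this holds because each product has at most one non-constant factor at the sites $2,\dots,n$. The differences $\kappa(\nu)-t_\kappa(a)$ are integers, so for $\nu\equiv\gamma$ we have
\begin{equation}\label{eq:penalty}
0\le Z\le\frac{2n+5}{K}\ \text{ on }S_\nu\text{ if }\nu\in G,\qquad Z\ge K\ \text{ on }S_\nu\text{ if }\nu\notin G .
\end{equation}

\emph{The amplitude.} Let $V$ be the sum \eqref{eq:term} with the condition $\nu\in G$ removed. We factor it as $V=V_1\cdots V_\ell$ with all factors in $H$. In case (a), $V$ itself lies in $H$ and we take $\ell=1$. In case (b), the factors are the lifts of $\zeta(a)$, $w$, $\theta(y_j)$ and $y_j$, with the multiplicities in \eqref{eq:term}. Here $\zeta(a)$ depends only on $a_1$, and $\ell\le n+k+1$. In both cases every factor is bounded by $R=C_0h^{2k}$, and at each point outside $\bigcup_{\nu\equiv\gamma}S_\nu$ some factor vanishes.

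\emph{The units.} Fix $\tau$ with $\sigma^{(\ell)}(\tau)\ne0$. In case (b) such a point exists because $\sigma$ is not a polynomial. For $0<\epsilon\le1/R$ consider the sum of $2^\ell$ units
\begin{equation}\label{eq:diff}
Y=\frac1{\epsilon^\ell\sigma^{(\ell)}(\tau)}\sum_{J\subset\{1,\dots,\ell\}}(-1)^{\ell-|J|}\,\sigma\Big(\tau-Z+\epsilon\sum_{s\in J}V_s\Big),
\end{equation}
and let $Y_0$ be the same expression with $Z$ replaced by $0$. We first choose $\epsilon$, depending only on $\sigma,\ell,R,\eta$, so that $\|Y_0-V\|\le\eta/2$. For $\ell=1$ this is possible by the definition of the derivative. For smooth $\sigma$ and any $\ell$ we have
\[
Y_0=\frac{V}{\sigma^{(\ell)}(\tau)}\int_{[0,1]^\ell}\sigma^{(\ell)}\Big(\tau+\epsilon\sum_s\xi_sV_s\Big)\,d\xi ,
\]
so $\|Y_0-V\|\le C\epsilon R^{\ell+1}$ and we may take $\epsilon=c\eta R^{-\ell-1}$. This gives the stated bound on the coefficients.

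It remains to choose $K$. Outside $\bigcup_{\nu\equiv\gamma}S_\nu$ some $V_s$ vanishes, so the summands of \eqref{eq:diff} cancel in pairs. There $Y$ and the elementary term are both zero. Now let $\nu\equiv\gamma$. If $\nu\notin G$, the elementary term is zero on $S_\nu$, and $Y\to0$ on $S_\nu$ as $K\to\infty$, by \eqref{eq:penalty} and $\sigma(-\infty)=0$. If $\nu\in G$, the elementary term equals $V$ on $S_\nu$, and $Y\to Y_0$ on $S_\nu$, by \eqref{eq:penalty} and the uniform continuity of $\sigma$. Both limits are uniform over all points and all elementary terms, because they use only \eqref{eq:penalty} and $|V_s|\le R$. So one value of $K$ serves for all elementary terms.
\end{proof}

\subsection{Sign Patterns of MPS}\label{sec:signs}

We use Warren's theorem \cite{War} in the form given in \cite[Corollary 2.1]{GJ}: if $S\ge W$, then $S$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables take at most $(8e\Delta S/W)^W$ sign vectors in $\{-1,0,1\}^S$.

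\begin{lemma}\label{lem:signs}
Let $N,P\ge2$. Suppose that $\R$ is partitioned into at most $P$ intervals, on each of which $\rho$ is a polynomial of degree at most $P$. Let $X=X_1\times\cdots\times X_n\subset I^n$ with $|X_j|=\mu$. If the functions \eqref{eq:model} with activation $\rho$ realize every sign vector in $\{-1,1\}^X$, then
\[
\mu\le C\,\frac{\log(NP)}{\log N}\,m_*,
\]
where $C$ depends only on $n$.
\end{lemma}

\begin{proof}
Put $T=\mu^n$. Suppose that the pre-activations at the points of $X$ are given by polynomials of degree at most $2n$ in $W$ real parameters, and that the $c_l$ are among these parameters. We claim that
\begin{equation}\label{eq:count}
T\le CW\log(NP).
\end{equation}
We may assume $T\ge W$. There are at most $NTP$ differences between a pre-activation at a point of $X$ and a breakpoint of $\rho$. They take at most $(16enNPT/W)^W$ sign vectors. Once such a vector is fixed, the $T$ outputs are fixed polynomials of degree at most $2nP+1\le3nP$, and these take at most $(24enPT/W)^W$ sign vectors. Hence $2^{T/W}\le(24enNP\cdot T/W)^2$, which gives \eqref{eq:count}.

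In addition to the $c_l$, we may take as parameters any one of the following:
\begin{enumerate}
\item the entries of the matrices $B_l(t)$ for $t\in X_1$ and $A_j(t)$ for $t\in X_j$, so that $W\le CN\chi^2\mu$;
\item the entries of $B^{ls}$ and $A_j^s$, and the values $\phi_j^s(t)$ for $t\in X_j$, so that $W\le C(Nd\chi^2+d\mu)$;
\item the numbers $\tr[B^{ls_1}A_2^{s_2}\cdots A_n^{s_n}]$, and the same kernel values, so that $W\le C(Nd^n+d\mu)$.
\end{enumerate}
The degrees are $n$, $2n$ and $n+1$ respectively. Letting the parameters vary freely can only add sign vectors. With $\lambda=\log(NP)/\log N\ge1$, the bound \eqref{eq:count} gives
\begin{equation}\label{eq:three}
\mu^{n-1}\le C\lambda L\chi^2,\qquad
\mu^n\le C\lambda(Ld\chi^2+d\mu\log N),\qquad
\mu^n\le C\lambda(Ld^n+d\mu\log N).
\end{equation}
The first inequality gives $\mu\le C\lambda(L\chi^2)^{1/(n-1)}$. The third gives $\mu\le C\lambda L^{1/n}d$ or $\mu\le\mu^{n-1}\le C\lambda d\log N$. Since $\log N\le CL^{1/n}$, we obtain $\mu\le C\lambda L^{1/n}d$ in either case.

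If $n=2$, the second inequality gives $\mu\le C\lambda((Ld\chi^2)^{1/2}+d\log N)$, and the proof is complete. If $n\ge3$, we must show $\mu\le C\lambda(Ld\chi^2)^{1/n}$. When $\mu\le d$, this follows on multiplying the first inequality by $\mu\le d$. When $\mu>d$, the second inequality gives $\mu^n\le C\lambda Ld\chi^2$ or $\mu\le\mu^{n-2}\le C\lambda\log N\le C\lambda L^{1/n}$, and either bound suffices.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}(i).}
Take $d_0=4D$ and $\chi_0=(4D)^{(n-1)/2}$ in general, and $d_0=33$ and $\chi_0=10\sqrt n$ for smooth $\sigma$. In Steps 1 and 2 we obtain the error $Cm^{-r}$ for every $n\ge2$, with kernels and shared tensors that do not depend on $f$.

Put $\delta=\min\{d,\chi^{2/(n-1)}\}$. Checking the two possible values of $\delta$ in \eqref{eq:m} shows that $m=\min\{L^{1/(n-1)}\delta,\ (Ld\delta^{n-1})^{1/n}\}$. Therefore
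\begin{equation}\label{eq:balance}
m/\delta\ge L^{1/n},\qquad \max\{1,m/d\}\,(m/\delta)^{n-1}\le L .
\end{equation}

\emph{Step 1: a model of width $O(N)$.} If $\delta\ge4D$, put $q_1=\lfloor d/(4D)\rfloor$ and $q_j=\lfloor\delta/(4D)\rfloor$ for $j\ge2$. Then case (a) of Lemma \ref{lem:units} holds. If $\delta<4D$, we are in the smooth case, and we put $q_1=\lfloor d/33\rfloor$ and $q_j=1$ for $j\ge2$. Then case (b) holds. In both cases $q_1\ge cd$ and $q_j\ge c\delta$ for $j\ge2$.

Put $b_1=3\lceil m/d\rceil$ and $b_j=3\lceil m/\delta\rceil$ for $1<j<n$. Let $h\ge2$ be the least integer with $b_n=h^22^{h-1}\ge m/\delta$. The sequence $h^22^{h-1}$ equals $8$ at $h=2$ and grows by a factor of at most $8$ at each step, so $b_n\le8m/\delta$. By \eqref{eq:balance} we have $b\le CL$ and $8^h\ge b_n\ge N^{1/n}$. Hence
\[
b/h\le CN,\qquad \mu=\min_j(q_jb_j-1)\ge cm .
\]
Apply Lemma \ref{lem:code}, and then Lemma \ref{lem:units} with $\eta=m^{-r}/N$. Every $f\in\F^r$ is approximated within $Cm^{-r}$ by at most $C_1N$ units, for a constant $C_1\ge1$. For smooth $\sigma$ the coefficients are at most $C(hNm^r)^C\le Cm^C$, because $h\le8m$ and $N\le m^n$.

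\emph{Step 2: width $N$.} If $N\ge2C_1$, apply Step 1 with $\lfloor N/C_1\rfloor$ in place of $N$. This decreases $m$ by at most a constant factor.

If $2\le N<2C_1$, then $\delta\le m\le C\delta$. For $\delta<8$ the zero function suffices. For $\delta\ge8$ let $H_j$ be the space of polynomials of degree less than $\lfloor\delta/4\rfloor$. Jackson's theorem on the cube \cite{Ti} gives $V\in H_1\otimes\cdots\otimes H_n$ with $\|f-V\|\le C\delta^{-r}$, and in particular $\|V\|\le C$. Lemma \ref{lem:space}(a) applies to these spaces. The two units \eqref{eq:diff} with $\ell=1$ and $Z=0$ approximate $V$ within $\delta^{-r}$ for small $\epsilon$, and $\epsilon=c\delta^{-r}$ suffices for smooth $\sigma$. This proves (i) for $n\ge3$.

\emph{Step 3: two variables.} Let $n=2$. If $N<4$ or $d\log N\le(Ld\chi^2)^{1/2}$, then $m\le m_*\le Cm$ and we are done. Otherwise $d/\chi^2>N/\log N\ge2$. Put
\[
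N'=\min\{N,\lfloor d/\chi^2\rfloor\},\qquad m'=\chi^2N'\log N'.
\]
Then $N'\ge2$ and $\log N'\ge c\log N$. So $m'$ lies between $c\min\{L\chi^2,d\log N\}$ and $\min\{L\chi^2,d\log N\}$, which gives $cm_*\le m'\le m_*$.

Apply Step 2 with the sizes $(N',\chi,d')$, where $d'\ge\max\{d_0,m'\}$. For these sizes the quantity \eqref{eq:m} equals $m'$, so the error is at most $Cm_*^{-r}$. The entries of $B_1(\cdot),\dots,B_{N'}(\cdot)$ span a space of dimension at most $N'\chi^2\le d$, and those of $A_2(\cdot)$ span a space of dimension at most $\chi^2\le d$. Taking bases of these two spaces as new kernels shows that the approximant lies in $\M(N,\chi,d)$.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}(ii).}
For an integer $\mu\ge1$ divide $I^n$ into $\mu^n$ equal cubes, and let $X$ be the set of their centres. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^n$ with $\psi(0)=1$. There is $c_0=c_0(n,r)\in(0,1]$ such that all the functions
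\begin{equation}\label{eq:bumps}
f_s(x)=c_0\mu^{-r}\sum_{\xi\in X}s_\xi\,\psi(\mu(x-\xi)),\qquad s\in\{-1,1\}^X,
\end{equation}
belong to $\F^r$. If $E_r(N,\chi,d)<c_0\mu^{-r}$, their approximants realize every sign vector on $X$. Lemma \ref{lem:signs} with $\rho=\sigma$ then gives $\mu\le C_2m_*$ for a constant $C_2$. Taking $\mu=\lfloor C_2m_*\rfloor+1$, we conclude that $E_r(N,\chi,d)\ge c_0\mu^{-r}\ge cm_*^{-r}$. The upper bound is part (i).
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}(iii).}
Since $m_*\le2^N$, the coefficients in (i) are at most $C2^{CN}$. This is at most $2^{N^A}$ for all $N\ge2$ once $A\ge A_0$, for a suitable $A_0\ge1$. The upper bound follows.

For the lower bound, constants may depend on $A$. The logistic function is holomorphic and bounded by $1$ on the strip $|\operatorname{Im}z|\le\pi/2$. By Cauchy's estimate, on a real interval of length $1$ it differs from its Taylor polynomial of degree $J$ at the midpoint by at most $\sum_{i>J}\pi^{-i}\le2^{-J}$. Use these polynomials on the $2J$ unit intervals of $[-J,J]$, and the constants $0$ and $1$ on the two remaining half-lines. We obtain a function $\rho$ as in Lemma \ref{lem:signs}, with $P=2J+2$ and $|\sigma-\rho|\le2^{-J}$ on $\R$.

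Let $t\ge2$, $\mu=\lceil tm_*\rceil$ and $J=\lceil N^A+\log(2N\mu^r/c_0)\rceil$. Replacing $\sigma$ by $\rho$ changes a model with $|c_l|\le2^{N^A}$ by at most $c_0\mu^{-r}/2$. Suppose that $E_r^A(N,\chi,d)<c_0\mu^{-r}/2$. Then, by \eqref{eq:bumps}, the models with activation $\rho$ realize every sign vector on $X$. Since $m_*\le2^N$, we have $P\le CN^A\log t$, and so $\log(NP)/\log N\le C\log t$. Lemma \ref{lem:signs} gives $t\le C\log t$, with $C$ independent of $t$. This is false for a sufficiently large constant $t$. For that $t$ we get $E_r^A(N,\chi,d)\ge c_0\mu^{-r}/2\ge cm_*^{-r}$.
\hfill$\square$

\medskip
The case $r=1$ gives a rate for every function covered by the theorem of \cite{GD}. Write $\omega(f,t)=\sup\{|f(x)-f(x')|:|x-x'|_\infty\le t\}$.

\begin{corollary}
Assume the hypotheses of Theorem \ref{thm:main}(i) with $r=1$, and let $N\ge3$. Then every $f\in C(I^n)$ satisfies
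\[
\inf_{\Psi\in\M(N,\chi,d)}\|f-\Psi\|\le C\,\omega(f,1/m).
\]
\end{corollary}

\begin{proof}
We may assume $\omega=\omega(f,1/m)>0$. Since $|f(x)-f(x')|\le(1+m|x-x'|_\infty)\omega$, the function $g(x)=\min_{x'}\big(f(x')+m\omega|x-x'|_\infty\big)$ satisfies $f-\omega\le g\le f$. Moreover $(g-g(0))/(m\omega)\in\F^1$. By Steps 1 and 2 above, $N-1$ units approximate $g-g(0)$ within $C\omega$. Constants are pre-activations in that construction, so one more unit supplies $g(0)$.
\end{proof}

\begin{example}[The lower bound needs a hypothesis on $\sigma$]
We use the idea of Maiorov and Pinkus \cite{MP}. By Kolmogorov's theorem \cite{Ko} there are fixed $\psi_{qj}\in C(I)$ such that every $f\in C(I^n)$ equals $\sum_{q=0}^{2n}g_q(\sum_j\psi_{qj}(x_j))$ for some continuous $g_q$. We may assume that the inner sums take values in $I$. Enumerate the polynomials with rational coefficients as $p_1,p_2,\dots$. For sufficiently small $\epsilon_i>0$ there is a smooth sigmoidal $\sigma$ with $\sigma(2i+t)=1+\epsilon_ip_i(t)$ for all $i$ and all $t\in I$. Apply Lemma \ref{lem:space} with $H_j=\operatorname{span}\{1,\psi_{0j},\dots,\psi_{2n,j}\}$. One unit for each $q$ and one constant unit then approximate $f$ arbitrarily well. So $E_r(2n+2,\chi,d)=0$ for some $\chi$ and $d$ that depend only on $n$.
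\end{example}

\subsection{Comparison with Pure MPS and One-Hidden-Layer Neural Networks}

For $n\ge3$, the two-sided bounds of Theorem \ref{thm:main} fall into the three regimes of Table \ref{tab:regimes}. Guo and Draper \cite{GD} ask which structural parameter of the model matters most, and argue for the kernel. The table shows that a larger bond dimension does not improve the order once $\chi^2\ge d^{\,n-1}$. Below that value, doubling $\chi^2$ has essentially the same effect on the rate as doubling the width. A larger kernel stops improving the order once $d^{\,n-1}\ge\chi^2N\log N$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|}
\hline
Regime & Order of the error\\ \hline
$d^{\,n-1}\le\chi^2$ & $(d^{\,n}N\log N)^{-r/n}$\\ \hline
$\chi^2\le d^{\,n-1}\le\chi^2N\log N$ & $(d\chi^2N\log N)^{-r/n}$\\ \hline
$\chi^2N\log N\le d^{\,n-1}$ & $(\chi^2N\log N)^{-r/(n-1)}$\\ \hline
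\end{tabular}
\caption{The worst-case error on $\F^r$ for $n\ge3$, under the hypotheses of Theorem \ref{thm:main}(ii) or (iii).}
\label{tab:regimes}
\end{table}

The number $W$ of tensor entries and coefficients has the order $Nd\chi^2$. With $\chi$ and $d$ fixed, Theorem \ref{thm:main}(i) gives the error $O((W\log W)^{-r/n})$. This is smaller than the bounds $O(W^{-r/n})$ of \cite{SU,BNS} for tensor networks and of \cite{Mh} for one hidden layer. As with the basis functions in \cite{BNS}, the kernels are not counted in $W$: they depend on the size of the model but not on the target. The improvement requires a discontinuous choice of parameters, since no method that selects $W$ parameters continuously in $f$ beats the order $W^{-r/n}$ \cite{DHM}. In our construction the discontinuity is the rounding in Lemma \ref{lem:code}.

\subsection{Infinitely Wide MPS and the Minimal Bond Dimension}\label{sec:wide}

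When $\chi^2=n-1$, the product of the shared tensors has no spare entry in which to carry a bias. We therefore need a density lemma that uses dilations alone.

\begin{lemma}\label{lem:dilate}
Let $\sigma$ be sigmoidal and let $J\subset(0,\infty)$ be a compact interval. The functions $t\mapsto\sigma(\lambda t)$, $\lambda\in\R$, span a dense subspace of $C(J)$.
\end{lemma}

\begin{proof}
The value $\sigma(0)$ differs from at least one of the two limits of $\sigma$. So, for one choice of sign, the bounded function $g(u)=\sigma(\pm e^u)$ has different limits at $-\infty$ and $+\infty$. Under the substitution $t=e^u$, positive dilations become translations of $g$. If the lemma fails, the Hahn--Banach and Riesz theorems give, after a reflection, a non-zero finite signed measure $\tau$ of compact support with $g*\tau=0$.

By the Weierstrass theorem $\tau$ has a first non-zero moment, say of order $i$. A compactly supported measure of total mass zero has a compactly supported primitive, and passing to the primitive lowers the order of the first non-zero moment by one. Hence $\tau$ is the $i$th distributional derivative of a compactly supported finite measure $\tau_0$ with $\tau_0(\R)\ne0$. The $i$th derivative of $g*\tau_0$ vanishes, so $g*\tau_0$ is a bounded polynomial and therefore constant. But its limits $g(-\infty)\tau_0(\R)$ and $g(+\infty)\tau_0(\R)$ are different, a contradiction.
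\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:threshold}.}
Write $x'=(x_2,\dots,x_n)$ and $M(x')=A_2(x_2)\cdots A_n(x_n)$.

\emph{Sufficiency.} Let $\chi^2\ge n-1$ and take the kernel $(1,t)$. Choose distinct $\chi\times\chi$ matrix units $X_2,\dots,X_n$, and put $A_j(t)=\mathrm{Id}+\epsilon tX_j$. As $\epsilon\to0$, the map $(M-\mathrm{Id})/\epsilon$ converges in $C^1$ to the injective linear map $x'\mapsto\sum_jx_jX_j$. The cube is convex, so for a small fixed $\epsilon>0$ the map $M$ is injective on $I^{n-1}$, and also $\tr M>0$. Then $\Phi(x)=(M(x'),x_1M(x'))\in\R^{2\chi^2}$ is injective on $I^n$. The pre-activations are exactly the functions $\langle v,\Phi\rangle$ with $v\in\R^{2\chi^2}$.

Let $\Omega$ be the set of $v$ for which $\langle v,\Phi\rangle>0$ on $I^n$. It is open and closed under addition, and it is non-empty because $\tr M>0$. By Lemma \ref{lem:dilate}, the closed span of the units contains the constants and the functions $\exp\langle v,\Phi\rangle$, $v\in\Omega$. These functions span an algebra. The algebra separates points, because $\Phi$ is injective and $\Omega$ is open. The Stone--Weierstrass theorem gives density.

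\emph{Necessity of $\chi^2\ge n-1$.} Suppose that $\chi^2\le n-2$. Choose distinct points $t_2,\dots,t_n\in I$ and functions $\beta_j\in C(I)$ with $\beta_j(t_i)=\one[i=j]$. Put $f(x)=\sum_{j=2}^n\beta_j(x_1)x_j$, and let $\Psi$ be any model of bond dimension $\chi$.

The boundary of $I^{n-1}$ is a sphere of dimension $n-2$, with antipodal map $x'\mapsto x''=(1-x_2,\dots,1-x_n)$. The map $M$ sends it continuously into $\R^{\chi^2}$. By the Borsuk--Ulam theorem, $M(x')=M(x'')$ at some boundary point $x'$. Choose $j\ge2$ with $x_j\in\{0,1\}$. Then $\Psi(t_j,x')=\Psi(t_j,x'')$, while $|f(t_j,x')-f(t_j,x'')|=1$. Hence $\|f-\Psi\|\ge1/2$.

\emph{Necessity of $d\ge2$.} Let $d=1$. After setting $x_3=\cdots=x_n=0$, every model has the form $F(\varphi(x_1)\psi(x_2))$ with $\varphi,\psi\in C(I)$. Let $\Gamma$ be the polygonal path through $(0,\frac12)$, $(0,0)$, $(1,0)$, $(1,\frac12)$. Choose a continuous $f(x_1,x_2)$ with $f=0$ on $\Gamma$, $f(\frac12,\frac12)=1$, and $f(t,1)=t$ for $t\in I$.

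If $\varphi(\frac12)$ lies between $\varphi(0)$ and $\varphi(1)$, the intermediate value theorem gives a point of $\Gamma$ at which $\varphi(x_1)\psi(x_2)$ has the same value as at $(\frac12,\frac12)$. The error is then at least $1/2$. Otherwise one of $\varphi(0),\varphi(1)$ lies between the other and $\varphi(\frac12)$. Then $\varphi(t)=\varphi(t')$ for some $t,t'$ with $|t-t'|\ge1/2$, and the error on the edge $x_2=1$ is at least $1/4$.
\hfill$\square$

\section{Conclusion}

The density theorem for activated MPS has a sharp quantitative form. Universality holds exactly when $d\ge2$ and $\chi^2\ge n-1$. Once $\chi$ and $d$ exceed fixed constants, the error on the H\"older ball is $O(m_*^{-r})$ for every sigmoidal activation with a non-zero derivative at one point. For piecewise polynomial activations, no choice of weights or kernels improves this order.

Two questions remain open. For the logistic activation we proved the lower bound only under the restrictions of Theorem \ref{thm:main}(iii), and we do not know whether they can be removed. We have also not determined the rate for the bounded range of bond dimensions between $\sqrt{n-1}$ and $\chi_0$, or of kernel dimensions between $2$ and $d_0$. The results concern representation only: the constants grow with $n$, and the construction uses very large tensor entries and kernel values.

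\end{document}
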